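\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\sz}{\lVert\nu\rVert}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Grow}{\textsc{Grow}}
\newcommand{\Visit}{\textsc{Visit}}
\newcommand{\Wait}{\mathsf{Wait}}
\newcommand{\Cells}{\mathsf{Cells}}
\newcommand{\Tab}{\mathsf{Tab}}

\begin{document}

\title{Explaining Augmented Naive Bayes and Other Non-Linear Classifiers with
Polynomial Delay or in Incremental Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Explaining Classifiers with Interacting Features}
\institute{}
\maketitle

\begin{abstract}
The PI-explanations of a Naive Bayes classifier, and of any linear classifier,
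are known to be enumerable with log-linear delay~\cite{msgcin}. That result
requires a score in which no two features interact. We extend it to scores
whose features interact along a graph. The delay remains log-linear if the
components of the graph have bounded size, and it is polynomial if the graph
excludes a fixed star as a minor. For Boolean features and treewidth $k$, the
explanation that follows the first $N$ can be found in time $(N+2)^{4k+O(1)}$
times a polynomial in the input size. This gives incremental polynomial time for
Boolean tree-augmented Naive Bayes and bounded-treewidth Bayesian network
classifiers. Under standard assumptions, neither the star condition nor the
treewidth condition can be relaxed among minor-closed classes, the exponent of
$N$ must grow linearly with $k$, and a single ternary feature makes trees
intractable.
\end{abstract}

\section{Introduction}\label{sec:intro}

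Explanations of a classifier's predictions come either with or without a formal
guarantee. The best-studied explanations with a guarantee are
\emph{PI-explanations}~\cite{shih18}, also called abductive
explanations~\cite{inms19}. They are the inclusion-minimal sets of features
whose values force the prediction. A prediction can have exponentially many of
them, so an algorithm that lists them is judged by the time it spends per
explanation.

For Naive Bayes Classifiers (NBCs) and other linear classifiers, Marques-Silva,
Gerspacher, Cooper, Ignatiev and Narodytska~\cite{msgcin} achieved log-linear
delay, sharpening a classical result on knapsack packings~\cite{llrk}. They asked
which extensions of their model remain tractable. The usual extensions of NBCs
allow dependencies among features, as in semi-naive~\cite{kononenko} and
tree-augmented (TAN)~\cite{fgg} classifiers. Three lines of work bear on such
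models. Compilation methods~\cite{shih19,zhang26} handle general Bayesian network
classifiers, but take exponential time in the worst case; for bounded treewidth,
compilations that only \emph{approximate} the classifier have also been
studied~\cite{cjt}. Cooper and Marques-Silva~\cite{cms} classify the languages of
cost functions for which \emph{one} explanation is easy to find. Finally,
dual-bounded generation lists the maximal solutions of monotone linear systems,
and of bounded-degree polynomial inequalities with non-negative coefficients, in
incremental \emph{quasi-polynomial} time~\cite{begkm,elbassioni}.\footnote{This
method needs the dual family to be small, which fails here. At the all-zero
instance, the Boolean score $\sum_{j\le m}(u_j+x_j-1)^2$ has $m$ PI-explanations,
but $2^m$ minimal sets of features that can change the prediction. Enumeration
theorems for monadic second-order logic~\cite{courcelle} do not apply either,
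since the threshold is a global condition on weights written in binary.} We know
of no earlier output-polynomial algorithm, even for Boolean features that
interact along a path.

This paper determines how far efficient enumeration extends, in terms of the
graph $G$ that joins interacting features. Linear classifiers are the case where
$G$ has no edges. First, we show that the log-linear delay of~\cite{msgcin} holds
whenever the components of $G$ have bounded size, and that polynomial delay holds
whenever $G$ excludes a fixed star as a minor. Second, and this is our main
result, we obtain incremental polynomial time for Boolean features whenever $G$
has bounded treewidth. Third, we prove lower bounds that match these results.
In particular, polynomial delay is impossible for general bounded treewidth under
the Exponential Time Hypothesis (ETH). Table~\ref{tab} gives a summary.

\begin{table}[t]
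\centering\small
\begin{tabular}{lll}
\toprule
Graph $G$ & Features & Enumeration of PI-explanations\\
\midrule
no edges & any & log-linear delay~\cite{msgcin}\\
\midrule
bounded components & any & log-linear delay (Prop.~\ref{p:block})\\
excluded star minor & any & polynomial delay (Prop.~\ref{p:delay})\\
treewidth $k$ & Boolean & incremental, $(N+2)^{4k+O(1)}\poly$ (Prop.~\ref{p:tw})\\
\midrule
stars & any & as hard as dualization (Prop.~\ref{p:low}a)\\
trees & one ternary\ \ & not output-polynomial if P$\,\ne\,$NP (Prop.~\ref{p:low}b)\\
planar & Boolean & not output-polynomial if P$\,\ne\,$NP (Prop.~\ref{p:low}c)\\
treewidth $k$ & Boolean & needs $N^{\Omega(k)}$ under ETH (Prop.~\ref{p:low}d)\\
\bottomrule
\end{tabular}
\smallskip
\caption{Summary of results. $N$ counts explanations.}\label{tab}
\end{table}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:alg} describes the
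classifiers and the three algorithms, Section~\ref{sec:low} states the lower
bounds, and Section~\ref{sec:conc} concludes. The proofs are in
Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Explanations of ML models.}
There are two classes $\oplus,\ominus$ and a set of features
$\E=\{1,\dots,n\}$, each with between $2$ and $d$ values. An integer-valued
\emph{score} $\nu$ assigns class $\oplus$ to a point $\mathbf e$ exactly when
$\nu(\mathbf e)>0$. We explain an instance $\mathbf a$ with $\nu(\mathbf a)>0$;
for the other class, replace $\nu$ by $1-\nu$. A set $\PP\subseteq\E$ is
\emph{sufficient} if $\nu(\mathbf e)>0$ for every $\mathbf e$ that agrees with
$\mathbf a$ on $\PP$. A \emph{PI-explanation} is an inclusion-minimal sufficient
set.

\paragraph{Enumeration.}
Let $\sz$ be the bit size of the input. An algorithm that lists the explanations
without repetition has \emph{polynomial delay} if the time before the first
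output, between outputs and after the last output is polynomial in $\sz$. It runs
in \emph{incremental polynomial time} if these times are polynomial in $\sz$ and
the number of outputs so far. It is \emph{output-polynomial} if its total time is
polynomial in $\sz$ and the total number of outputs. Each guarantee implies the
next.

\paragraph{Graphs.}
For a vertex set $C$, let $\partial C$ be the set of vertices outside $C$ with a
neighbor in $C$. Let $\ell(G)$ be the largest $|\partial C|$ over connected sets
$C$. Contracting $C$ shows that $\ell(G)\ge s$ iff the star $K_{1,s}$ is a minor
of $G$. Disjoint unions of paths and cycles have $\ell(G)\le2$. A \emph{tree
decomposition} of width $k$ is a tree with a \emph{bag} of at most $k+1$ vertices
at each node, such that every edge lies in a bag and the bags containing any
given vertex form a non-empty subtree. Every clique then lies in a bag. For fixed
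$k$, such a decomposition can be found in linear time if one
exists~\cite{bodlaender}.

\paragraph{Augmented Naive Bayes classifiers.}
Consider a Bayesian network on the class and the features, in which feature $i$
has as parents the class and a set $\pi_i$ of features. Its log-odds are
\begin{equation}\label{eq:bn}
\log\frac{\Pr(\oplus)}{\Pr(\ominus)}+\sum\nolimits_i
\log\frac{\Pr(e_i\mid\mathbf e_{\pi_i},\oplus)}{\Pr(e_i\mid\mathbf e_{\pi_i},\ominus)}.
\end{equation}
An NBC has all $\pi_i$ empty. A semi-naive classifier allows dependencies only
inside disjoint blocks. In a TAN, the arcs between features form a tree. As
in~\cite{msgcin}, the logarithmic weights are taken as the input. We assume that
they are rational and scaled to integers.

\paragraph{Running example.}
Take four Boolean features, $\mathbf a=(0,0,0,0)$, and
\[
\nu(\mathbf e)=4-2(e_1+e_2+e_3+e_4)+3e_1e_2-e_2e_3+3e_3e_4 .
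\]
The PI-explanations are $\{1,2\}$ and $\{3,4\}$.

\section{Explaining Classifiers with Interacting Features}\label{sec:alg}

\subsection{Classifiers with Interacting Features}

From now on $\nu$ is a sum of \emph{terms}. Each term depends on some of the
features and is given by a table of integers, of either sign, written in binary.
The \emph{interaction graph} $G$ on $\E$ joins two features if they occur in a
common term.

\paragraph{Reducing other classifiers to this form.}
The score~\eqref{eq:bn} has this form, and for a TAN the graph $G$ is a tree. The
extended linear classifiers (XLCs) of~\cite{msgcin} have one term per feature, so
$G$ has no edges. A bounded real feature of an XLC can be restricted to $a_i$ and
the two ends of its range without changing the explanations.

\paragraph{Loss and safe sets.}
Define the \emph{budget} $B=\nu(\mathbf a)-1\ge0$ and, for $S\subseteq\E$, the
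\emph{loss}
\[
L(S)=\nu(\mathbf a)-\min\{\nu(\mathbf e): e_j=a_j\text{ for all }j\notin S\}.
\]
Call $S$ \emph{safe} if $L(S)\le B$. The PI-explanations are exactly the
complements of the maximal safe sets, so we enumerate the latter. The loss is
monotone, $L(\emptyset)=0$, and
\begin{equation}\label{eq:add}
L(S\cup S')=L(S)+L(S')\quad\text{if $S,S'$ are disjoint and no edge joins them,}
\end{equation}
because no term then involves both sets. Given a tree decomposition of $G$ of
width $k$, variable elimination~\cite{dechter} optimizes a sum of terms, with any
features fixed, in time $d^{k+1}\poly(\sz)$. Within this bound we can therefore
evaluate $L$. We can also compute $\Grow(S)$, a maximal safe superset of a safe
set $S$, by trying to add each feature in turn.

\begin{example}
In the running example, $G$ is the path $1,2,3,4$ and $B=3$. We have
$L(\{1,2\})=L(\{3,4\})=2$ and $L(\{1,3\})=L(\{2,4\})=4$. No XLC has the same safe
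sets, because the loss of an XLC is additive over features.
\end{example}

\subsection{Enumerating Explanations with Polynomial Delay}

\paragraph{Bounded components.}
The algorithm of~\cite{msgcin} branches on features in order of decreasing loss.
With interactions, the cost of freeing a feature depends on which others are
free. We therefore sort the \emph{subsets} of the components, by the cost of
their cheapest one-element extension, and branch in that order.

\begin{proposition}\label{p:block}
Fix $b$, and suppose that every component of $G$ has at most $b$ vertices. Once
$L$ is tabulated on the subsets of the components, the PI-explanations can be
enumerated with $O(n\log n)$ preprocessing, $O(n)$ delay and $O(n)$ space.
\end{proposition}

Here numbers have unit cost, as in~\cite{msgcin}, and the tabulation takes
$O(d^b)$ operations per term. The case $b=1$ is the enumeration theorem
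of~\cite{msgcin}.

\paragraph{Excluded star minors.}
Components may now be arbitrarily large. Number the features component by
component, so that each feature except the first of its component has an earlier
neighbor. For a non-empty $U\subseteq\E$ with first element $v$, let $\CC(U)$
consist of $\emptyset$ and the connected subsets of $U$ that contain $v$. Let
$\CC(\emptyset)$ have no members. For $C\in\CC(U)$, put
$U_C=U\setminus(\{v\}\cup C\cup\partial C)$. Every $S\subseteq U$ can be written
in exactly one way as
\begin{equation}\label{eq:split}
S=C\cup S',\quad C\in\CC(U),\ S'\subseteq U_C,\qquad\text{and then } L(S)=L(C)+L(S').
\end{equation}
Indeed, $C$ must be the component of $v$ in $G[S]$, or $\emptyset$ if
$v\notin S$. A \emph{tail} is a set obtained from $\E$ by zero or more steps
$U\mapsto U_C$. If $\ell(G)$ is bounded, there are only polynomially many tails.

Call $S$ \emph{$\theta$-maximal in $U$} if it is a maximal subset of $U$ with
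loss at most $\theta$. Equivalently, $\theta$ lies in the interval
\[
J_U(S)=\bigl[\,L(S),\ \min\nolimits_{i\in U\setminus S}L(S\cup\{i\})\,\bigr),
\]
where an empty minimum is $\infty$. The losses of the subsets of $U$ cut
$[0,\infty)$ into intervals $[p,s)$, the \emph{cells} of $U$. The family of
$\theta$-maximal sets depends only on the cell containing $\theta$.

Algorithm~\ref{a:visit} recurses along~\eqref{eq:split} and never expands a cell
twice. Memoizing intervals of budgets in this way is an idea of Ab\'io et
al.~\cite{abio}, who use it to build decision diagrams of linear constraints. The
point here is that every expanded cell can be charged to a maximal safe set that
has \emph{already been found}. Initially all $\Cells[U]$ and $\Wait[U]$ are
empty, except that $\Wait[\emptyset]=\{\emptyset\}$. The first call is
$\Visit(\E,B,\emptyset)$.

\begin{algorithm}[t]
\DontPrintSemicolon
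\KwIn{a tail $U$; a budget $\theta\ge0$; the set $Y$ of features already freed}
\KwOut{the cell of $U$ that contains $\theta$}
\lIf{$\theta\in[p,s)$ for some $[p,s)\in\Cells[U]$}{\Return $[p,s)$}
$(p,s)\gets(0,\infty)$\;
\ForEach{$C\in\CC(U)$}{
  \eIf{$L(C)>\theta$}{$s\gets\min(s,L(C))$\;}{
    $[p',s')\gets\Visit(U_C,\theta-L(C),Y\cup C)$\;
    $p\gets\max(p,L(C)+p')$; \ $s\gets\min(s,L(C)+s')$\;}
}
\While{some $S\in\Wait[U]$ has $\theta\in J_U(S)$}{
  remove $S$ from $\Wait[U]$\;
  record $\Grow(Y\cup S)$, unless it is already recorded\;
  \ForEach{tail $W$ and $C\in\CC(W)$ with $W_C=U$}{insert $C\cup S$ into $\Wait[W]$\;}
}
add $[p,s)$ to $\Cells[U]$ and \Return $[p,s)$\;
\caption{The procedure $\Visit(U,\theta,Y)$}\label{a:visit}
\end{algorithm}

\begin{example}
In the running example, the first call recurses on the pairs
$(U,\theta)=(\{2,3,4\},3)$, $(\{3,4\},1)$ and $(\{4\},1)$. The last of these is
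answered from memory, since the cell $[0,2)$ of $\{4\}$ was stored during the
first.
\end{example}

\begin{proposition}\label{p:delay}
If $\ell(G)\le\ell$, the PI-explanations can be enumerated with delay
$(nd)^{O(\ell)}\poly(\sz)$.
\end{proposition}

\subsection{Enumerating Explanations for Bounded Treewidth}

When $G$ is a general tree, the features of a separator need not be fixed. The two
sides are then coupled through several budgets, one for each assignment of the
separator. This case needs a different method.

\begin{proposition}\label{p:tw}
Suppose that every feature is Boolean or occurs in at most one term, and that a
tree decomposition of $G$ of width $k$ is given. From any $N\ge0$
PI-explanations, one can compute another, or decide that there is none, in time
$(N+2)^{4k+O(1)}\poly(\sz)$. The polynomial does not depend on $k$.
\end{proposition}

This covers all XLCs, all TANs whose non-leaf features are Boolean, and all
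Boolean classifiers~\eqref{eq:bn} of bounded treewidth.

\paragraph{Reduction to an optimization problem.}
Replace each non-Boolean feature $i$ by a Boolean one, where $0$ means $e_i=a_i$
and $1$ means that its only term is minimized over $e_i$. This preserves $L$ and
$G$. Rename the other values so that $\mathbf a=\mathbf 0$, and identify a point
with the set $F$ of features equal to $1$. Then
\[
L(S)=\max\nolimits_{F\subseteq S}g(F),\qquad\text{where } g(F)=\nu(\emptyset)-\nu(F).
\]
Let $\F$ be the family of the $N$ known maximal safe sets. If $N=0$ we return
$\Grow(\emptyset)$, so assume $N\ge1$. A set is \emph{covered} if it is contained
in a member of $\F$. We need a safe uncovered set, which $\Grow$ will extend to a
new maximal one.

As in the identification of monotone functions~\cite{bi}, it is enough to examine
the \emph{minimal} uncovered sets, but there may be exponentially many. The
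proper subsets of such a set $F$ are covered, hence safe. Consequently
\begin{equation}\label{eq:key}
\text{a minimal uncovered set $F$ is safe}\iff g(F)\le B .
\end{equation}
So it suffices to minimize $g$ over the minimal uncovered sets. For an arbitrary
family $\F$ this includes the minimum hitting set problem. We show that either a
simple recombination of members of $\F$ is safe and uncovered, or $\F$ has enough
structure for dynamic programming.

\paragraph{Splicing known solutions.}
By copying bags, make the decomposition rooted, with at most two children per
node. For a node $t$ with bag $X_t$, let $I_t$ be the union of the bags in its
subtree, and let $O_t=(\E\setminus I_t)\cup X_t$. Assign each term of $g$ to a bag
containing its features. Then
\begin{equation}\label{eq:sep}
g(F)=g_t(F\cap I_t)+h_t(F\cap O_t),
\end{equation}
where $g_t$ sums the terms assigned in the subtree of $t$, and $h_t$ sums the
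others.

Fix $t$ and $Q\subseteq X_t$; the following notation depends on both. For
$S\in\F$ with $Q\subseteq S$, define
\begin{align*}
\alpha(S)&=\max\{g_t(x): x\subseteq S\cap I_t,\ x\cap X_t=Q\},\\
\beta(S)&=\max\{h_t(y): y\subseteq S\cap O_t,\ y\cap X_t=Q\}.
\end{align*}
A \emph{guard} for $Q$ is a set $R=\bigcap_{u\in Q}(S_u\cup\{u\})$ with all
$S_u\in\F$. For $Q=\emptyset$ the only guard is $\E$. By construction,
\begin{equation}\label{eq:guard}
\text{every subset of $R$ that does not contain $Q$ is covered.}
\end{equation}
A \emph{splice} is a set
\[
R\cap\bigl(Q\cup((S\cap I_t)\setminus X_t)\cup(S'\setminus I_t)\bigr),
\]
where $R$ is a guard for $Q$, and $S,S'\in\F$ contain $Q$ and satisfy
$\alpha(S)+\beta(S')\le B$. Every splice is safe (Lemma~\ref{l:safe}).

\paragraph{Labels.}
For $x\subseteq I_t$ with $x\cap X_t=Q$, put
\[
\hat\alpha(x)=\min\{\alpha(S): x\subseteq S\in\F\},\qquad
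\check\alpha(x)=\max\{\hat\alpha(x\setminus\{i\}): i\in x\setminus Q\},
\]
with $\min\emptyset=\infty$ and $\max\emptyset=-\infty$. The \emph{labels} of $x$
at $t$ are the tuples $(Q,R,\hat\alpha(x),\check\alpha(x))$, one for each guard
$R$ for $Q$ that contains $x$. If all splices are covered, then the part of a
minimal uncovered set that lies in $I_t$ can be exchanged for any set sharing a
suitable label (Lemma~\ref{l:exch}). Algorithm~\ref{a:next} therefore keeps one
cheapest set per label.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{a non-empty family $\F$ of maximal safe sets}
\KwOut{a maximal safe set outside $\F$, if there is one}
\lIf{some splice $Z$, for some $t$ and $Q$, is uncovered}{\Return $\Grow(Z)$}
\ForEach{node $t$, children first}{
  form the \emph{candidates}: all unions of a subset of $X_t$ with one member of
  $\Tab[t']$ for each child $t'$ of $t$\;
  for each label that some candidate has, put into $\Tab[t]$ one candidate with
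  that label and least $g_t$\;
}
\lIf{some $F\in\Tab[\mathrm{root}]$ is safe and uncovered}{\Return $\Grow(F)$}
\Return ``$\F$ is complete''\;
\caption{Finding the next explanation}\label{a:next}
\end{algorithm}

\begin{example}
In the running example, let $\F=\{\{1,2\}\}$. The minimal uncovered sets are
$\{3\}$ and $\{4\}$. Both have $g=2\le B$ and grow to $\{3,4\}$. After that set is
added, the minimal uncovered sets are $\{1,3\},\{1,4\},\{2,3\},\{2,4\}$. Their
least value of $g$ is $4>B$, so the list is complete.
\end{example}

\section{Limits of Efficient Enumeration}\label{sec:low}

\emph{Dualization} is the problem of enumerating the minimal hitting sets of a
hypergraph. We use ETH in the form given by the sparsification
lemma~\cite{ipz}: for some $\delta>0$, 3-SAT with $m$ clauses cannot be decided in
time $2^{\delta m}\poly(m)$.

\begin{proposition}\label{p:low}
The following hold even if every term has at most two features.
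\begin{enumerate}
\item[(a)] An output-polynomial algorithm for the case where $G$ is a star gives
one for dualization.
\item[(b)] Unless $\mathrm P=\mathrm{NP}$, there is no output-polynomial
algorithm for the case where $G$ is a tree, one feature is ternary and the others
are Boolean.
\item[(c)] Unless $\mathrm P=\mathrm{NP}$, there is no output-polynomial
algorithm for Boolean features and planar $G$.
\item[(d)] Under ETH there is $\varepsilon>0$ such that, for every $k\ge2$ and
every constant $c$, no algorithm lists all $N$ PI-explanations in total time
$O(\sz^{c}N^{\varepsilon k})$ for Boolean features and treewidth at most $k$.
\end{enumerate}
\end{proposition}

By~(b), the restriction on domains in Proposition~\ref{p:tw} cannot be dropped.
By~(d), its exponent is optimal up to a constant factor, and polynomial delay is
impossible once $k$ is a large enough constant. Parts (a) and (c) give two
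dichotomies.

\begin{corollary}\label{c:dich}
Let $G$ range over a minor-closed class of graphs.
\begin{enumerate}
\item[(i)] For arbitrary finite domains, PI-explanations can be enumerated with
polynomial delay if the class omits some star. Otherwise the problem is at least
as hard as dualization.
\item[(ii)] For Boolean features, they can be enumerated in incremental
polynomial time if the class omits some planar graph. Otherwise there is no
output-polynomial algorithm unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}
\end{corollary}

A recent preprint of Kobayashi, Kurita and Wasa~\cite{kkw} shows that dualization
has no output-polynomial algorithm under ETH. Given that result, the second case
of~(i) has none either.

\section{Conclusions}\label{sec:conc}

Efficient enumeration of PI-explanations does not require independent features.
Polynomial delay extends from linear classifiers to all interaction graphs that
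exclude a star minor. For Boolean features, incremental polynomial time extends
to bounded treewidth, with an exponent of optimal order under ETH.

Two questions remain open. Our lower bound does not exclude polynomial delay for
Boolean TANs, for which we prove only incremental polynomial time. Also, the
memory used for Propositions~\ref{p:delay} and~\ref{p:tw} grows with the number of
explanations found, and we do not know whether polynomial space suffices.

\begin{thebibliography}{99}\small
\bibitem{abio} I.~Ab\'io, R.~Nieuwenhuis, A.~Oliveras, E.~Rodr\'iguez-Carbonell,
V.~Mayer-Eichberger. A new look at BDDs for pseudo-Boolean constraints.
\emph{J. Artif. Intell. Res.} 45, 2012.
\bibitem{bi} J.~C. Bioch, T.~Ibaraki. Complexity of identification and
dualization of positive Boolean functions. \emph{Inf. Comput.} 123, 1995.
\bibitem{bodlaender} H.~L. Bodlaender. A linear-time algorithm for finding
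tree-decompositions of small treewidth. \emph{SIAM J. Comput.} 25, 1996.
\bibitem{begkm} E.~Boros, K.~Elbassioni, V.~Gurvich, L.~Khachiyan, K.~Makino.
Dual-bounded generating problems: all minimal integer solutions for a monotone
system of linear inequalities. \emph{SIAM J. Comput.} 31, 2002.
\bibitem{cs} F.~Capelli, Y.~Strozecki. Geometric amortization of enumeration
algorithms. arXiv:2108.10208, 2021.
\bibitem{cjt} K.~Chubarian, J.~Joyce, G.~Tur\'an. Polynomial threshold functions
of bounded tree-width: some explainability and complexity aspects.
arXiv:2501.08297, 2025.
\bibitem{cms} M.~C. Cooper, J.~Marques-Silva. On the tractability of explaining
decisions of classifiers. In \emph{CP}, 2021.
\bibitem{courcelle} B.~Courcelle. Linear delay enumeration and monadic
second-order logic. \emph{Discret. Appl. Math.} 157, 2009.
\bibitem{dcm} A.~de Colnet, P.~Marquis. On the complexity of enumerating prime
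implicants from decision-DNNF circuits. In \emph{IJCAI}, 2022.
\bibitem{dechter} R.~Dechter. Bucket elimination: a unifying framework for
reasoning. \emph{Artif. Intell.} 113, 1999.
\bibitem{elbassioni} K.~Elbassioni. Dual bounded generation: polynomial,
second-order cone and positive semidefinite matrix inequalities.
arXiv:2407.02201, 2024.
\bibitem{fgg} N.~Friedman, D.~Geiger, M.~Goldszmidt. Bayesian network
classifiers. \emph{Mach. Learn.} 29, 1997.
\bibitem{gj} M.~R. Garey, D.~S. Johnson. \emph{Computers and Intractability}.
Freeman, 1979.
\bibitem{inms19} A.~Ignatiev, N.~Narodytska, J.~Marques-Silva. Abduction-based
explanations for machine learning models. In \emph{AAAI}, 2019.
\bibitem{ipz} R.~Impagliazzo, R.~Paturi, F.~Zane. Which problems have strongly
exponential complexity? \emph{J. Comput. Syst. Sci.} 63, 2001.
\bibitem{kkw} Y.~Kobayashi, K.~Kurita, K.~Wasa. An ETH-based quasipolynomial
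lower bound for Dualization. arXiv:2610.11473, 2026.
\bibitem{kononenko} I.~Kononenko. Semi-naive Bayesian classifier. In
\emph{EWSL}, 1991.
\bibitem{llrk} E.~L. Lawler, J.~K. Lenstra, A.~H.~G. Rinnooy Kan. Generating all
maximal independent sets: NP-hardness and polynomial-time algorithms.
\emph{SIAM J. Comput.} 9, 1980.
\bibitem{msgcin} J.~Marques-Silva, T.~Gerspacher, M.~C. Cooper, A.~Ignatiev,
N.~Narodytska. Explaining Naive Bayes and other linear classifiers with
polynomial time and delay. In \emph{NeurIPS}, 2020. arXiv:2008.05803.
\bibitem{rs} N.~Robertson, P.~D. Seymour. Graph minors V: excluding a planar
graph. \emph{J. Comb. Theory B} 41, 1986.
\bibitem{shih18} A.~Shih, A.~Choi, A.~Darwiche. A symbolic approach to explaining
Bayesian network classifiers. In \emph{IJCAI}, 2018.
\bibitem{shih19} A.~Shih, A.~Choi, A.~Darwiche. Compiling Bayesian network
classifiers into decision graphs. In \emph{AAAI}, 2019.
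\bibitem{zhang26} Y.~Zhang, A.~Darwiche. Scaling the explanation of multi-class
Bayesian network classifiers. arXiv:2603.14594, 2026.
\end{thebibliography}

\appendix
\section{Appendix}\label{app}

\subsection{Proofs for Polynomial Delay}

\begin{proof}[of Proposition~\ref{p:block}]
For each component $K$, build a tree whose nodes are the subsets of $K$ and whose
root is $K$. The parent of $A\ne K$ is a set $A\cup\{i\}$, $i\in K\setminus A$, of
least loss. The \emph{gap} $\gamma(A)\ge0$ is the loss of the parent minus
$L(A)$, and $\gamma(K)=\infty$. A set $S\subseteq\E$ selects the node $S\cap K$ in
each tree. By~\eqref{eq:add}, $S$ is a maximal safe set iff
\begin{equation}\label{eq:gap}
0\le B-L(S)<\min\nolimits_K\gamma(S\cap K).
\end{equation}

Sort the $m=O(n)$ non-root nodes of all the trees as $A_1,\dots,A_m$ by
non-increasing gap. At \emph{level} $r$, delete the edges from $A_1,\dots,A_r$ to
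their parents. The trees fall into \emph{pieces}. The \emph{top} of a piece is
its node nearest the root, and it has the largest loss in the piece. By the
sorting, every top has a gap at least as large as that of every non-top node, in
any tree.

A \emph{state} of level $r$ chooses one piece in each tree. It contains the sets
$S$ whose nodes lie in the chosen pieces. Let $\mathit{lo}$ be the sum of the
least losses in these pieces, and $\mathit{hi}$ the sum of the losses of their
tops. There are three cases.
\begin{itemize}
\item If $\mathit{lo}>B$, the state contains no safe set.
\item If $\mathit{hi}\le B$, all its sets are safe. Only the union of the tops can
be maximal, and~\eqref{eq:gap} decides whether it is.
\item If $\mathit{lo}\le B<\mathit{hi}$, call the state \emph{open}. An open
state contains a maximal safe set. To find one, start from nodes of least loss,
and move non-top nodes to their parents for as long as some such move keeps the
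set safe. At the end, $B-L(S)$ is smaller than the gap of every selected non-top
node. There is such a node because $\mathit{hi}>B$. So $B-L(S)$ is also smaller
than the gaps of the tops, and~\eqref{eq:gap} holds.
\end{itemize}

A state of level $r$ is partitioned into one or two states of level $r+1$, and no
state of level $m$ is open. Search depth-first from the unique state of level
$0$, expanding only open states. This reports each maximal safe set exactly once.

A step changes at most one piece, of constant size, so $\mathit{lo}$ and
$\mathit{hi}$ are updated in constant time. The least gap of a chosen top becomes
$\gamma(A_{r+1})$ if the new piece has top $A_{r+1}$, and is otherwise unchanged.
Every open state has an output below it. Between two outputs, the search
therefore goes up one path and down one path of open states, inspecting at most
two children of each. The delay and the stack size are $O(n)$, and the sorting
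takes time $O(n\log n)$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{p:delay}]
\emph{Preprocessing.} A connected set $C$ is a component of $G-\partial C$. Hence
there are at most $n(n+1)^\ell$ connected sets, and they can be listed by trying
every possible $\partial C$. Put $\kappa=1+n(n+1)^\ell$, so that
$|\CC(U)|\le\kappa$.

We claim that the complement of a tail other than $\E$ consists of all the
components before some component $K$, together with a connected subset of $K$
that contains its first vertex. Indeed, a step from $U$ adds the connected set
$\{v\}\cup C\cup\partial C$ to the complement. All vertices before $v$ are
already there, so $v$ either starts a new component or has a neighbor in the
complement. The claim follows by induction. Thus there are at most $\kappa$
tails, and we compute all tails and all steps between them in advance.

Each prefix $\{1,\dots,v\}$ is a union of whole components and one connected set.
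The bags $\{v\}\cup\partial\{1,\dots,v\}$, arranged in a path, therefore form a
tree decomposition of width at most $\ell$. So $L$ and $\Grow$ take time
$d^{\ell+1}\poly(\sz)$.

\smallskip\noindent\emph{Correctness.} Say that $(U,S)$ is \emph{released} when
$S$ is removed from $\Wait[U]$. A call is \emph{full} if it does not return at
line~1. We prove four facts.

(1) \emph{Each call returns the cell of $U$ containing $\theta$.} By
\eqref{eq:split} and induction, a full call computes as $p$ the largest loss at
most $\theta$ of a subset of $U$, and as $s$ the least such loss above $\theta$,
or $\infty$.

(2) \emph{Each pair $(U,S)$ is inserted, and hence released, at most once.} This
is clear for $U=\emptyset$. Otherwise $S$ is inserted only on the release of the
unique pair $(U_C,S')$ given by~\eqref{eq:split}. Use induction on $|U|$.

(3) \emph{When $(U,S)$ is released, $Y\cup S$ is safe, and $Z=\Grow(Y\cup S)$
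satisfies $Z\cap U=S$.} By induction along the recursion, $Y$ is disjoint from
$U$, no edge joins them, and $L(Y)+\theta=B$. So
$L(Y\cup S)=L(Y)+L(S)\le B$. Moreover $B\ge L(Z)\ge L(Y)+L(Z\cap U)$, which gives
$L(Z\cap U)\le\theta$. Since $S$ is $\theta$-maximal in $U$, we get $Z\cap U=S$.

(4) \emph{When a call on $(U,\theta)$ returns, $(U,S)$ has been released for every
$S$ that is $\theta$-maximal in $U$.} Use induction on the time of return. If the
call is not full, an earlier call had the same cell, and hence the same maximal
sets. Suppose it is full and $U\ne\emptyset$, and write $S=C\cup S'$ as
in~\eqref{eq:split}. Then $L(C)\le\theta$, and $S'$ is $(\theta-L(C))$-maximal in
$U_C$. So $(U_C,S')$ has been released by the time the recursive call returns,
and $S$ has been inserted into $\Wait[U]$. For $U=\emptyset$, the insertion was
made initially. In both cases the while loop releases $(U,S)$ if it is still
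waiting.

By~(3), only maximal safe sets are recorded. By~(4), applied to the first call,
all of them are.

\smallskip\noindent\emph{Delay.} Consider a moment at which $N$ sets have been
recorded. By (2) and (3), at most $\kappa N$ releases have been completed, since
each is determined by a tail and a recorded set. At most one more is in progress.

Tails shrink strictly along the recursion. So at most $n+1$ calls are active, and
each completed full call has added a new cell $[p,s)$ to its $\Cells[U]$. Some
subset of $U$ has loss $p$. Extending it to a $\theta$-maximal set $S$ keeps the
loss equal to $p$, and by~(4) the pair $(U,S)$ has been released. This pair
determines $U$ and $p$. Hence at most $\kappa N$ full calls have been completed.

A full call makes at most $\kappa$ recursive calls, and a release makes at most
$\kappa^2$ insertions. Keep the recorded sets, each $\Cells[U]$ and each
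$\Wait[U]$ in balanced search trees. Order $\Wait[U]$ by the left end of
$J_U(S)$, and store in each subtree its largest right end, so that an interval
containing $\theta$ is found in one descent. Each tree has at most $2^n$ entries,
so each operation takes $O(n)$ comparisons. The time elapsed is thus at most
$(N+1)\Delta$, for a computable bound $\Delta=(nd)^{O(\ell)}\poly(\sz)$.

Finally, apply the standard buffering argument (see~\cite{cs}). Queue the recorded
sets, output the complement of one of them every $\Delta+1$ steps, and empty the
queue on termination. After $j(\Delta+1)$ steps we have $N+1>j$, so the $j$-th
output is available when it is due. \qed
\end{proof}

\subsection{Proofs for Bounded Treewidth}

\begin{lemma}\label{l:safe}
Every splice is safe.
\end{lemma}

\begin{proof}
Let $F$ be a subset of the splice defined by $t,Q,R,S,S'$. If
$Q\not\subseteq F$, then $F$ is covered by~\eqref{eq:guard}, so $g(F)\le B$.
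Otherwise $F\cap X_t=Q$, $F\cap I_t\subseteq S$ and $F\cap O_t\subseteq S'$.
Then~\eqref{eq:sep} gives $g(F)\le\alpha(S)+\beta(S')\le B$. \qed
\end{proof}

For $y\subseteq O_t$ with $y\cap X_t=Q$, put
$\hat\beta(y)=\min\{\beta(S): y\subseteq S\in\F\}$.

\begin{lemma}\label{l:cov}
Suppose that every splice is covered. Let $R$ be a guard for $Q\subseteq X_t$.
Let $x\subseteq R\cap I_t$ and $y\subseteq R\cap O_t$ satisfy
$x\cap X_t=y\cap X_t=Q$. Then $x\cup y$ is covered iff
$\hat\alpha(x)+\hat\beta(y)\le B$.
\end{lemma}

\begin{proof}
Suppose $x\cup y\subseteq S\in\F$. The sets attaining $\alpha(S)$ and $\beta(S)$
agree on $X_t=I_t\cap O_t$. Their union is therefore a subset of $S$ on which $g$
equals $\alpha(S)+\beta(S)$. As $S$ is safe,
$\hat\alpha(x)+\hat\beta(y)\le\alpha(S)+\beta(S)\le B$.

Conversely, suppose the inequality holds. Then both minima are finite, and are
attained by some $S\supseteq x$ and $S'\supseteq y$ in $\F$. These sets and $R$
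define a splice that contains $x\cup y$, and this splice is covered. \qed
\end{proof}

\begin{lemma}\label{l:exch}
Suppose that every splice is covered. Let $F$ be a minimal uncovered set, $t$ a
node, $x=F\cap I_t$ and $y=F\cap O_t$. Then $x$ has a label such that $x'\cup y$
is a minimal uncovered set for every $x'\subseteq I_t$ with that label.
\end{lemma}

\begin{proof}
Let $Q=F\cap X_t$. For each $u\in Q$, minimality gives $S_u\in\F$ containing
$F\setminus\{u\}$. The resulting guard $R$ contains $F$. Take the label
$(Q,R,\hat\alpha(x),\check\alpha(x))$, let $x'$ have this label, and put
$F'=x'\cup y$. Both $F$ and $F'$ lie in $R$ and meet $X_t$ in $Q$. So
Lemma~\ref{l:cov} applies to all their subsets that contain $Q$.

Since $\hat\alpha(x')+\hat\beta(y)=\hat\alpha(x)+\hat\beta(y)>B$, the set $F'$ is
uncovered. It remains to show that $F'\setminus\{i\}$ is covered for each
$i\in F'$.
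\begin{itemize}
\item If $i\in Q$, this is~\eqref{eq:guard}.
\item If $i\in y\setminus Q$, then
$\hat\alpha(x')+\hat\beta(y\setminus\{i\})
=\hat\alpha(x)+\hat\beta(y\setminus\{i\})\le B$, because $F\setminus\{i\}$ is
covered.
\item If $i\in x'\setminus Q$, then $\check\alpha(x)=\check\alpha(x')>-\infty$. So
some $j\in x\setminus Q$ satisfies
$\hat\alpha(x\setminus\{j\})=\check\alpha(x)\ge\hat\alpha(x'\setminus\{i\})$. As
$F\setminus\{j\}$ is covered, we obtain
$\hat\alpha(x'\setminus\{i\})+\hat\beta(y)
\le\hat\alpha(x\setminus\{j\})+\hat\beta(y)\le B$. \qed
\end{itemize}
\end{proof}

\begin{proof}[of Proposition~\ref{p:tw}]
\emph{Correctness.} By Lemma~\ref{l:safe}, Algorithm~\ref{a:next} applies $\Grow$
only to safe uncovered sets. So any set it returns is a maximal safe set outside
$\F$. We must show that it returns one whenever one exists, and we may assume that
every splice is covered.

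We claim that for every node $t$ and every minimal uncovered set $F$, there is a
minimal uncovered set $F'$ with
\[
g(F')\le g(F),\qquad F'\cap O_t=F\cap O_t,\qquad F'\cap I_t\in\Tab[t].
\]
The proof is by induction from the leaves. Apply the claim to the children of $t$
in turn. The application to a child $t'$ changes only features of
$I_{t'}\setminus X_{t'}$. These occur only in bags below $t'$, so they belong
neither to $O_t$ nor to $I_{t''}$ for another child $t''$. We obtain a minimal
uncovered set $F_1$ with $g(F_1)\le g(F)$ and $F_1\cap O_t=F\cap O_t$, such that
$F_1\cap I_{t'}\in\Tab[t']$ for every child $t'$. At a leaf, $F_1=F$.

Thus $x=F_1\cap I_t$ is a candidate at $t$. Take the label of $x$ given by
Lemma~\ref{l:exch}, and let $x'\in\Tab[t]$ be the set kept for it. Then
$g_t(x')\le g_t(x)$ and $x'\cap X_t=x\cap X_t$. By Lemma~\ref{l:exch}
and~\eqref{eq:sep}, the set $F'=x'\cup(F_1\cap O_t)$ proves the claim.

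Now suppose that some maximal safe set is missing from $\F$. It is uncovered, so
it contains a minimal uncovered set $F$, and $g(F)\le B$. At the root $I_t=\E$,
so the claim gives a minimal uncovered set $F'\in\Tab[\mathrm{root}]$ with
$g(F')\le B$. By~\eqref{eq:key}, $F'$ is safe, and the algorithm returns a set.

\smallskip\noindent\emph{Running time.} There are polynomially many nodes. We
bound the work at one node, omitting factors $\poly(\sz)$. The values $\alpha(S)$
and $\beta(S)$, for all $Q$ and $S$, take time $4^{k+1}N$ by variable
elimination. There are at most $\sum_{Q\subseteq X_t}N^{|Q|}\le(N+1)^{k+1}$ pairs
$(Q,R)$. Hence there are at most $(N+1)^{k+3}$ splices, each of which is compared
with $N$ sets.

For fixed $Q$, both $\hat\alpha$ and $\check\alpha$ take their values among the
numbers $\alpha(S)$ and $\pm\infty$. So a table has at most $(N+2)^{k+3}$ entries,
and there are at most $2^{k+1}(N+2)^{2k+6}$ candidates. For each candidate, we
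compute $\hat\alpha$ and $\check\alpha$ by scanning $\F$, and we test at most
$N^{k+1}$ guards. The total is $(N+2)^{4k+O(1)}$, which also bounds the final
safety tests and the call to $\Grow$. \qed
\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[of Proposition~\ref{p:low}]
In every construction, $\mathbf a$ is the all-zero point and
$\nu(\mathbf a)>0$. Parts (b)--(d) use the time-out argument of~\cite{llrk}.
Suppose that the no-instances of a decision problem yield at most $N_0$
explanations, and that the answer can be read from the full list. Run the
enumeration algorithm for the time it is allowed on $N_0$ outputs. If it has not
stopped, answer yes. Otherwise inspect the list.

\smallskip\noindent(a) Similar encodings are known for monotone linear
systems~\cite{begkm} and decision trees~\cite{dcm}. Given non-empty hyperedges
$H_1,\dots,H_m$, $m\ge1$, take a Boolean feature $e_i$ for each vertex and a
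feature $z\in\{0,\dots,m\}$. With brackets denoting indicators, let
\[
\nu=1-[z\ne0]+\sum\nolimits_i[z\ne0\text{ and }i\in H_z]\,(1-e_i).
\]
The graph is a star with center $z$. We have $\nu\le0$ iff $z\ne0$ and $e_i=1$
for all $i\in H_z$. So the explanations are $\{z\}$ and the minimal hitting sets.

\smallskip\noindent(b) Take an instance of \textsc{Partition}~\cite{gj}, with
positive integers $s_1,\dots,s_m$ of sum $2T$. Use \emph{pairs} $\{u_j,x_j\}$ of
Boolean features and a feature $z\in\{-1,0,1\}$, and let
\[
\nu=1+T\sum\nolimits_j(u_j+x_j-1)^2-z\Bigl(\sum\nolimits_js_ju_j-T\Bigr).
\]
The graph is the tree with edges $zu_j$ and $u_jx_j$. Call an assignment of the
pairs \emph{balanced} if $u_j+x_j=1$ for all $j$. Since
$|\sum_js_ju_j-T|\le T$, we have $\nu\le0$ iff the assignment is balanced and
$z(\sum_js_ju_j-T)\ge1$. In particular, $\{z\}$ and the $m$ pairs are sufficient.

A set containing neither $z$ nor a whole pair is zero in some balanced
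assignment. If the set is sufficient, this assignment must satisfy
$\sum_js_ju_j=T$. Conversely, take a balanced assignment with $\sum_js_ju_j=T$.
Fixing its $m$ zero features excludes all other balanced assignments, so these
features form a sufficient set. Hence a partition exists iff some explanation
contains neither $z$ nor a whole pair. If there is no partition, every
explanation is $\{z\}$ or a pair. So we can take $N_0=m+1$.

\smallskip\noindent(c) For a planar graph $G$ and an integer $q\ge1$, let
$\nu=q-\sum_ie_i+\sum_{ij\in E(G)}e_ie_j$. The maximum of
$\sum_ie_i-\sum_{ij}e_ie_j$ is the independence number of $G$, since deselecting
an end of a selected edge never decreases this quantity. So $\emptyset$ is the
only explanation iff $G$ has no independent set of size $q$. Planar independent
set is NP-complete~\cite{gj}, and we can take $N_0=1$.

\smallskip\noindent(d) Fix $k\ge2$ and put $h=\lfloor k/2\rfloor$, so that
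$2h\le k\le3h$. Take a formula with $m$ clauses of three literals each. For each
clause, with literals $l_1,l_2,l_3$, introduce two new Boolean variables $w,w'$
and the affine form $\rho=l_1+l_2+l_3+w+w'-3$. This form takes integer values in
$[-3,2]$. It can be made zero by a choice of $w,w'$ iff the clause is satisfied.
Call all the variables $u_1,\dots,u_r$, where $r\le5m$.

Split the forms into $h$ groups of at most $\lceil m/h\rceil$ each. For the $i$-th
group $\rho_0,\rho_1,\dots$, put $\psi_i=\sum_j4^j\rho_j$ and
$\psi_{h+i}=-\psi_i$. If $\psi_i=0$, then all forms of the group vanish, since the
first non-zero one would be divisible by $4$. So the formula is satisfiable iff
some $\mathbf u$ has $\psi_i(\mathbf u)\le0$ for all $i\le2h$. Each $\psi_i$
involves at most $5\lceil m/h\rceil$ variables.

Use the pairs $\{u_j,x_j\}$, $j\le r$, and Boolean \emph{selectors}
$z_1,\dots,z_{2h}$. Let $M$ be one more than the sum of the absolute values of all
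coefficients of all the $\psi_i$, including the constants. Put
\[
\nu=1+M\sum_j(u_j+x_j-1)^2+M\Bigl(\sum_i(1-z_i)-1\Bigr)^2
-\sum_i(1-z_i)\,\psi_i(\mathbf u).
\]
This is a quadratic polynomial of size $\poly(m)$. The bags
$\{z_1,\dots,z_{2h},u_j\}$, arranged in a path, with a bag $\{u_j,x_j\}$ attached
to each, form a tree decomposition of width $2h\le k$. By the choice of $M$, we
have $\nu\le0$ iff the pairs are balanced, exactly one selector $z_i$ is zero, and
$\psi_i(\mathbf u)\ge1$ for that $i$. The explanations $\PP$ are of three kinds.
\begin{itemize}
\item \emph{$\PP$ contains a whole pair or two selectors.} Those two features are
already sufficient, so they are all of $\PP$. There are at most $r+4h^2$ such
explanations.
\item \emph{$\PP$ contains exactly one selector $z_i$ and no whole pair.} We show
that $\PP$ meets only pairs whose $u_j$ occurs in $\psi_i$. Suppose that
$f\in\PP$ lies in another pair. By minimality, some point with $\nu\le0$ is zero
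on $\PP\setminus\{f\}$. It has $f=1$, and $z_i$ is its only zero selector.
Swapping the two values in the pair of $f$ keeps $\nu\le0$ and makes the point
zero on $\PP$, a contradiction. So there are at most
$2h\cdot3^{5\lceil m/h\rceil}$ such explanations.
\item \emph{$\PP$ contains no selector and no whole pair.} Then $\PP$ is zero in
some balanced assignment. Since all selectors are free, this assignment has
$\psi_i\le0$ for all $i$, and the formula is satisfiable. Conversely, if a
balanced assignment has $\psi_i\le0$ for all $i$, its $r$ zero features form a
sufficient set, which contains an explanation of this kind.
\end{itemize}

So the formula is satisfiable iff there is an explanation of the third kind. For
fixed $k$ we can take $N_0=\poly(m)\,3^{5m/h}$. An algorithm with total time
$O(\sz^cN^{\varepsilon k})$ would then decide 3-SAT in time
$\poly(m)\,3^{5\varepsilon km/h}\le\poly(m)\,3^{15\varepsilon m}$. Since
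$3^{15}<2^{24}$, the choice $\varepsilon=\delta/24$ contradicts ETH. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{c:dich}]
If a minor-closed class omits $K_{1,s}$, its graphs have $\ell(G)<s$, and
Proposition~\ref{p:delay} applies. Otherwise it contains all stars, and
Proposition~\ref{p:low}(a) applies. A minor-closed class that omits a planar graph
has bounded treewidth~\cite{rs}, so Proposition~\ref{p:tw} applies. Otherwise it
contains all planar graphs, and Proposition~\ref{p:low}(c) applies. \qed
\end{proof}

\end{document}
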